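# Shortlists of Estimands for Causal Effect Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal query often has many estimands, none of which has the smallest asymptotic variance at every distribution, so data are used to choose among them. We ask how far the list of candidates can be shortened before any data are seen, if new estimands may be written. We give three answers for discrete variables and formulas built by sums, products and quotients. First, in every causal diagram one explicit estimand dominates all front-door estimands. Second, there are diagrams on $3k+2$ binary variables with $2^k$ back-door estimands that no shorter list can match. Third, if a diagram has the same equality constraints as a DAG without latent variables, every list can be replaced by one estimand. Every other diagram has, for each $k$, a list of $k$ estimands against which any $k-1$ estimands lose by an unbounded factor.

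## 1 INTRODUCTION

An identifiable causal effect can be written as an *estimand*, a formula in the probabilities of the observed variables [Pearl, 2009, Shpitser and Pearl, 2006]. Two estimands for one effect agree on the distributions that the causal diagram allows. They differ on empirical distributions, so their plug-in estimators can have different variances.

Raichev et al. [2026] choose among estimands in two stages. Graphical rules discard a candidate when another one dominates it. The variances of the remaining candidates are then estimated, and the smallest wins. The first stage only compares candidates that are already on the list. A formula that is not on the list might replace several of them at once.

This suggests a question: how many estimands must be kept in order to do as well, at every distribution, as the best member of a given list?

Earlier work looks for one best member of a class. With latent variables a best back-door set need not exist [Rotnitzky and Smucler, 2020, Smucler et al., 2022], and Kim et al. [2026] characterize when it does. Without latent variables the g-formula is efficient [Guo et al., 2023], and Bhattacharya et al. [2022] treat a class of diagrams equivalent to DAGs. Gupta et al. [2021] and Gorbach et al. [2023] combine a confounder with a mediator to improve on both adjustments. Wei [2026] constructs efficient estimators in all discrete nested Markov models; see also Nabi et al. [2026]. None of these works bounds from below the number of formulas that selection requires. **We study this number, allowing any valid formula as a replacement.**

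**Results.** We call the number the *width* of the list. The front-door estimands always have width one (Theorem 1), so the comparisons between front-door sets that Raichev et al. leave to the data can be avoided. The back-door estimands can have exponential width (Theorem 2). For general estimands we classify all diagrams: either every list has width one, or there are lists of every length that cannot be shortened even approximately (Theorem 3).

## 2 BACKGROUND

**Causal diagrams.** A diagram $\mathcal G$ is an acyclic directed mixed graph on variables $\boldsymbol V$. Each variable has finitely many states, and at least two. We write $\mathrm{Pa}$ for parents and $\mathrm{An}$ for ancestors, a vertex being its own ancestor. The notation $u\,{*\!\!\to}\,v$ means $u\to v$ or $u\leftrightarrow v$. A *collider path* is a path whose interior vertices are all colliders. All distributions on $\boldsymbol V$ are strictly positive.

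**Models.** Let $\mathcal M(\mathcal G)$ be the set of distributions generated by structural causal models (SCMs) with diagram $\mathcal G$. Let $\mathcal N(\mathcal G)$ be the nested Markov model, and let $\mathcal O(\mathcal G)$ be the model defined by m-separation. Then $\mathcal M\subseteq\mathcal N\subseteq\mathcal O$. We use two known facts.

- **(F1)** $\mathcal N(\mathcal G)$ consists of the positive distributions in the image of a polynomial map $\pi$. There $\pi$ has a rational inverse $\vartheta$, which is defined on all positive tables [Evans and Richardson, 2019; Wei, 2026, Proposition 2.5].
- **(F2)** $\mathcal M(\mathcal G)$ and $\mathcal N(\mathcal G)$ satisfy the same polynomial equations [Evans, 2018].

By (F1), $\mathcal N(\mathcal G)$ is a manifold, cut out by the numerators $F_1,\dots,F_q$ of $\pi(\vartheta(P))-P$. A polynomial that vanishes on a full-dimensional part of it vanishes on all of it. We call $\mathcal G$ *DAG-equivalent* if $\mathcal N(\mathcal G)=\mathcal N(\mathcal D)$ for some DAG $\mathcal D$ on $\boldsymbol V$. We say that $\mathcal G$ has a *Verma constraint* if $\mathcal N(\mathcal G)\ne\mathcal O(\mathcal G)$.

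**Estimands.** A *formula* is a finite expression built from probabilities of events and positive constants by sums, products and quotients. Equivalently, it is a ratio of two nonzero homogeneous polynomials in the cells $P(v)$, of equal degree and with nonnegative coefficients. A *query* is the restriction of a formula to $\mathcal N(\mathcal G)$. Its *estimands* are the formulas with that restriction. By (F2), validity on $\mathcal M(\mathcal G)$ is enough. Adjustment formulas and the outputs of the ID algorithm are examples.

**Variance.** The influence function $\varphi_f$ at $P$ is the gradient of $f$, centered under $P$. The plug-in estimator has asymptotic variance $\sigma^2(f;P)=\mathbb E_P[\varphi_f^2]$. A *score* is the logarithmic derivative of a curve in $\mathcal N(\mathcal G)$ through $P$. A centered function orthogonal to all scores is *normal*. Differentiating $\pi\circ\vartheta$ shows that the functions $\varphi_{F_i}$ span the normal functions.

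The influence functions of two estimands $f,g$ for one query differ by a normal function. Hence

$$\text{if }\varphi_f\text{ is a score at }P\text{ and }\sigma^2(g;P)\le\sigma^2(f;P),\text{ then }\varphi_g=\varphi_f\text{ at }P.\tag{1}$$

**Adjustment.** Fix a treatment $X$ that is a proper ancestor of the outcome $Y$, and values $x,y$. A back-door set $\boldsymbol Z$ contains no descendant of $X$ and blocks all paths to $Y$ that start with an arrowhead at $X$. A front-door set $\boldsymbol Z$ satisfies three conditions [Pearl, 2009, Jeong et al., 2022]:

- (FD1) It meets every directed path from $X$ to $Y$.
- (FD2) It is m-separated from $X$ once the edges out of $X$ are deleted.
- (FD3) It is m-separated from $Y$ given $X$ once the edges out of $\boldsymbol Z$ are deleted.

The corresponding estimands for $P(y\mid do(x))$ are

$$\mathrm{bd}_{\boldsymbol Z}=\sum_zP(y\mid x,z)P(z),\qquad \mathrm{fd}_{\boldsymbol Z}=\sum_zP(z\mid x)\sum_{x'}P(y\mid x',z)P(x').$$

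**Covers and width.** Let $\mathcal L,\mathcal L'$ be finite lists of estimands for one query. We say that $\mathcal L'$ *covers* $\mathcal L$ if

$$\min_{g\in\mathcal L'}\sigma^2(g;P)\le\min_{f\in\mathcal L}\sigma^2(f;P)\qquad\text{for all }P\in\mathcal N(\mathcal G).$$

The *width* of $\mathcal L$ is the least size of a cover.

## 3 COVERING FRONT-DOOR ESTIMANDS

We start from two known ways to lower a variance.

**Lemma 1.** *[Raichev et al., 2026, Theorem 1 and its proof] If $\boldsymbol A\subseteq\boldsymbol Z$ and $Y\perp\!\!\!\perp\boldsymbol Z\setminus\boldsymbol A\mid\boldsymbol A,X$ under $P$, then $\sigma^2(\mathrm{fd}_{\boldsymbol A};P)\le\sigma^2(\mathrm{fd}_{\boldsymbol Z};P)$.*

**Lemma 2.** *[Standard; see Guo et al., 2023] Let $\mathcal D$ be a DAG containing the variables of a formula $f$, and let $\rho_{\mathcal D}(P)=\prod_vP(v\mid\mathrm{Pa}_{\mathcal D}(v))$. If $P$ factorizes according to $\mathcal D$, then $\varphi_{f\circ\rho_{\mathcal D}}$ is the orthogonal projection of $\varphi_f$ onto the scores of $\mathcal N(\mathcal D)$.*

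A diagram with latent variables need not have the constraints of any DAG. We show that the constraints needed by its front-door sets nevertheless fit into a single DAG.

Call $\boldsymbol K\subseteq\mathrm{An}(Y)\setminus(\mathrm{An}(X)\cup\{Y\})$ a *cut* if

1. it contains every child of $X$ in $\mathrm{An}(Y)$, and
2. every edge $u\,{*\!\!\to}\,w$ with $u\in\mathrm{An}(Y)\setminus\boldsymbol K$ and $w\in\boldsymbol K$ has the form $X\to w$.

Let $\partial\boldsymbol K$ be the set of vertices of $\boldsymbol K$ with a child in $\mathrm{An}(Y)\setminus\boldsymbol K$. Unions of cuts are cuts, so if a cut exists there is a largest one, $\boldsymbol K^*$. Its *blocks* are its strongly connected components when each bidirected edge is read as two opposite arrows.

**Theorem 1.** *If a front-door set exists, then $\boldsymbol K^*$ exists, and*

$$f^*=\sum_{\boldsymbol k^*}\ \prod_{\text{blocks }\boldsymbol B}P\big(\boldsymbol B\mid\mathrm{Pa}(\boldsymbol B)\setminus\boldsymbol B\big)\Big|_{X=x}\ \sum_{x'}P(y\mid x',\partial\boldsymbol k^*)\,P(x')$$

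*is an estimand for $P(y\mid do(x))$. It satisfies $\sigma^2(f^*;P)\le\sigma^2(\mathrm{fd}_{\boldsymbol Z};P)$ for every front-door set $\boldsymbol Z$ and every $P\in\mathcal N(\mathcal G)$.*

*Proof.* See Appendix A. □

The formula can be found in linear time. Within $\mathrm{An}(Y)$, start from $\mathrm{An}(X)\cup\{Y\}$ and follow edges toward an arrowhead, never using an edge out of $X$. The vertices not reached form $\boldsymbol K^*$.

## 4 LISTS THAT CANNOT BE SHORTENED

The lower bounds use the fact that a fixed formula cannot change its behavior quickly. Define the *elasticity* of $f$ at cell $v$ by

$$e_f(P)(v)=P(v)\,\varphi_f(v)/f(P).$$

The next lemma is the familiar calculation of the logarithmic derivatives of a posynomial [Boyd et al., 2007].

**Lemma 3.** *Let $f=A/B$ be a formula with $A,B$ of degree $N$. Then $\|e_f(P)\|_1\le2N$. If $|\log(P'(v)/P(v))|\le\eta$ for all $v$, then $\|e_f(P')-e_f(P)\|_1\le4N^2\eta$.*

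*Proof.* We have $e_f(P)(v)=\partial\log f/\partial\log P(v)$. Draw a monomial of $A$ with probability proportional to its value, and let $a$ be its exponent vector. The gradient of $\log A$ in $\log P$ is $\mathbb E[a]$, which has norm $N$. Along the segment from $\log P$ to $\log P'$, its derivative is $\mathrm{Cov}(a,\langle a,\log(P'/P)\rangle)$, which has norm at most $2N^2\eta$. The same holds for $B$. □

Selection is not restricted in this way, because the best candidate can change between distributions whose cells have nearly equal logarithms.

**Theorem 2.** *For every $k\ge1$ there is a diagram on $3k+2$ binary variables with $2^k$ back-door estimands for $P(y\mid do(x))$ whose width is $2^k$. This remains true if covers are only required to work on $\mathcal M(\mathcal G)$.*

*Proof.* See Appendix C. □

Already on five variables, then, there are two back-door estimands that no formula dominates simultaneously.

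Theorem 2 concerns exact covers, and this is necessary. The variance of a back-door estimand with value $\psi$ is itself a formula:

$$\psi(1-\psi)+\sum_zP(z)\,P(y\mid x,z)\,P(Y\ne y\mid x,z)\,\frac{P(X\ne x\mid z)}{P(x\mid z)}.$$

Here $1-\psi$ is the back-door formula for $Y\ne y$. So we may average the candidates with weights proportional to $\sigma^{-2N}$. By Jensen's and Hölder's inequalities, the average is within a factor $|\mathcal L|^{1/N}$ of the best candidate. In effect it performs selection inside one long formula. Our main result shows that for general estimands even this is impossible.

**Theorem 3.** *Let $\mathcal G$ be any diagram.*

*(a) If $\mathcal G$ is DAG-equivalent, every list of estimands has width one.*

*(b) Otherwise there is a query with estimands $f_1,f_2,\dots$ that have the following property. For every $k\ge2$, every list $\mathcal L'$ of $k-1$ estimands for the query, and every $M>0$, some $P\in\mathcal N(\mathcal G)$ satisfies*

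$$\min_{g\in\mathcal L'}\sigma^2(g;P)>M\min_{j\le k}\sigma^2(f_j;P)>0.$$

*If $\mathcal G$ has a Verma constraint, $P$ can be taken in $\mathcal M(\mathcal G)$.*

*Proof.* Part (a) follows from Lemma 2 and (1). For (b), see Appendix D. □

In particular, every two estimands for the same query have a common dominator if and only if the diagram is DAG-equivalent. The query used in the general proof is the conditional variance of a binary quantity. The next section shows the same failure for a conditional causal effect.

## 5 EXAMPLES

All variables in this section take the values $\pm1$, and $\delta\to0$.

**A formula that beats selection.** Take $X\to V_1\to V_2\to Y$ with $X\leftrightarrow Y$. Theorem 1 gives

$$f^*=\sum_{v_1,v_2}P(v_1\mid x)P(v_2\mid v_1)\sum_{x'}P(y\mid x',v_2)P(x').$$

Let $P(x)=\delta^4$. Let $P(V_1=+\mid X)$ be $1/2$ at $x$ and $\delta^2$ otherwise. Let $V_2$ be an independent fair sign, and let $P(y\mid X,V_1,V_2)=(1+\delta V_2)/2$.

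Sets containing $V_1$ have variance of order $\delta^{-2}$, because of the weight $P(V_1\mid x)/P(V_1\mid X)$ in the front-door influence function. So does $\{V_2\}$, because of the term $1_{X=x}\,\delta V_2/(2\delta^4)$. In contrast,

$$\varphi_{f^*}=1_{Y=y}-\frac{1+\delta V_2}{2}+\frac{\delta V_2}{2}\,\frac{P(V_1\mid x)}{P(V_1)}$$

has bounded variance. The gain over the best front-door set is unbounded.

**Selection that beats every formula.** Take $A\to B\to X\to V\to Y$ with $A\to X$ and $B\leftrightarrow V$. The query is $P(Y=+\mid do(X=+),A=+,B=-)$. Let $L=\{A=+,B=-,X=+\}$ and

$$f=\sum_vP(v\mid L)P(Y=+\mid v),\qquad q(a)=\sum_bP(b\mid a)P(V=+\mid a,b,X=+).$$

The Verma constraint $q(+)=q(-)$ makes $f'=f\,q(-)/q(+)$ a second estimand.

Under $P_t\in\mathcal M(\mathcal G)$, let $A,B,V$ be independent, with $A,V$ fair and $P(B=-)=\delta$. Let $P(X=+\mid A,B)$ be $\delta^2$ at $(+,-)$ and $1/2$ otherwise. Let $P(Y=+\mid V)=(1+tV)/2$. The query equals $1/2$, we have $P(L)=\delta^3/2$, and

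$$\varphi_f=1_{Y=+}-\frac{1+tV}{2}+\frac{tV1_L}{2P(L)},\qquad\varphi_{f'}=\varphi_f-\frac{AV\,1_{X=+}}{P(X=+\mid A,B)}.$$

Thus $|\varphi_f|\le3$ at $t=0$, and $|\varphi_{f'}|\le3$ at $t=\delta$.

Now let $g$ be any estimand. By Lemma 6 below, $s=V1_{A=X=+}(1_{B=-}-\delta)/(1-\delta)$ is a score, so $\mathbb E[\varphi_gs]=\mathbb E[\varphi_fs]=t/2$. By Lemma 3, the contribution of the cells outside $L$ changes by only $O(\delta^2)$ between $t=0$ and $t=\delta$. At one of these two points, therefore, $|\mathbb E[\varphi_gs1_L]|\ge\delta/5$. Cauchy–Schwarz gives $\sigma^2(g;P_t)\ge2/(25\delta)$ there. On these distributions the better of $f,f'$ has variance at most 9, while every single estimand has unbounded variance.

## 6 CONCLUSION

The absence of a dominant candidate does not show that data are needed to choose an estimand. One formula dominates all front-door sets. Back-door sets can require exponentially many formulas. For general queries, selection can always be avoided exactly when the diagram is DAG-equivalent.

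The lower bounds concern formulas without subtraction, which are the kind that identification algorithms return. They do not apply to maximum likelihood or one-step estimators, which are efficient in these models [Wei, 2026]. For diagrams without a Verma constraint, the distributions in Theorem 3(b) satisfy all equality constraints but may violate inequality constraints. Whether they can always be generated by an SCM remains open, as does the computation of the width of a given list.

---

## A PROOF OF THEOREM 1

**Step 1: A front-door set determines a cut.** Let $\boldsymbol Z$ be a front-door set. By (FD2) it is disjoint from $\mathrm{An}(X)$. Put $\boldsymbol K^+=\mathrm{An}(\boldsymbol Z)\setminus\mathrm{An}(X)$. Let $\boldsymbol R$ be the set of vertices with a directed path to $Y$ that contains no vertex of $\boldsymbol Z$; in particular $Y\in\boldsymbol R$.

Each $w\in\boldsymbol K^+$ has a directed path to $\boldsymbol Z$ that avoids $X$ and stops at its first vertex in $\boldsymbol Z$. This has two consequences.

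- There is no edge $u\,{*\!\!\to}\,w$ with $u\in\mathrm{An}(X)$, other than $X\to w$. Such an edge would give a collider-free path violating (FD2).
- We have $w\notin\boldsymbol R$, and there is no edge $u\,{*\!\!\to}\,w$ with $u\in\boldsymbol R\setminus\mathrm{An}(X)$. Otherwise a collider-free path from $Y$ to $\boldsymbol Z$ would avoid $X$ and all edges out of $\boldsymbol Z$, violating (FD3).

So $\boldsymbol K=\boldsymbol K^+\cap\mathrm{An}(Y)$ is the complement of $\boldsymbol R\cup\mathrm{An}(X)$ in $\mathrm{An}(Y)$. No child of $X$ is in $\boldsymbol R$, by (FD1), so $\boldsymbol K$ is a cut. A vertex of $\partial\boldsymbol K$ has a child in $\boldsymbol R$ but is not itself in $\boldsymbol R$. Hence $\partial\boldsymbol K\subseteq\boldsymbol Z$.

**Step 2: The boundary dominates the set.** In an SCM, let $\boldsymbol U'$ be the exogenous parents of $\boldsymbol R\cup\mathrm{An}(X)$. Then $X$ is a function of $\boldsymbol U'$. By Step 1, $\boldsymbol K^+$ is a function of $X$ and of exogenous variables outside $\boldsymbol U'$. Thus $\boldsymbol U'\perp\!\!\!\perp\boldsymbol K^+\mid X$.

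Since $Y$ is a function of $\boldsymbol U'$ and $\partial\boldsymbol K$, we get $Y\perp\!\!\!\perp\boldsymbol Z\setminus\partial\boldsymbol K\mid\partial\boldsymbol K,X$. By (F2) this holds on $\mathcal N(\mathcal G)$. There $\mathrm{fd}_{\partial\boldsymbol K}$ equals $\mathrm{fd}_{\boldsymbol Z}$, and by Lemma 1 its variance is no larger.

**Step 3: One DAG serves all cuts.** Distinct blocks have disjoint exogenous parents, and none is shared with $\mathrm{An}(Y)\setminus\boldsymbol K^*$. The blocks can be ordered topologically. Together with the argument of Step 2, this gives

$$P(X,\boldsymbol K^*,Y)=P(X)\prod_{\boldsymbol B}P\big(\boldsymbol B\mid\mathrm{Pa}(\boldsymbol B)\setminus\boldsymbol B\big)\,P(Y\mid X,\partial\boldsymbol K^*)\tag{2}$$

on $\mathcal M(\mathcal G)$, and hence on $\mathcal N(\mathcal G)$. Expanding each block by the chain rule makes (2) the factorization of a DAG $\mathcal D$.

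Let $Q$ be any distribution of the form (2). The cut $\boldsymbol K$ is a union of blocks and has no outside parent except $X$. So $Q(\boldsymbol k\mid x)$ is the product of the factors of its blocks. The other block factors do not involve $X$. They and the outcome factor involve $\boldsymbol K$ only through $\partial\boldsymbol K$. Therefore

$$Q(y\mid x',\partial\boldsymbol k)=\sum_{\boldsymbol k^*\setminus\boldsymbol k}\ \prod_{\boldsymbol B\not\subseteq\boldsymbol K}Q\big(\boldsymbol B\mid\mathrm{Pa}(\boldsymbol B)\setminus\boldsymbol B\big)\,Q(y\mid x',\partial\boldsymbol k^*).$$

Substitution gives $\mathrm{fd}_{\partial\boldsymbol K}(Q)=f^*(Q)$. Since $f^*$ depends only on the factors in (2), we have $f^*=\mathrm{fd}_{\partial\boldsymbol K}\circ\rho_{\mathcal D}$. Lemma 2 and Step 2 complete the proof. □

## B PARAMETERIZING SETS AND SCORES

From here on, lowercase letters denote vertices of a general diagram. The *sterile* part of a set $C$ is $\mathrm{st}(C)=C\setminus\mathrm{Pa}(C)$. A nonempty bidirected-connected set $C$ *witnesses* $S$ if $\mathrm{st}(C)\subseteq S\subseteq C\cup\mathrm{Pa}(C)$. The sets that have a witness are the *parameterizing sets* $\mathcal S(\mathcal G)$ of Evans [2018, Section 3]. If $v$ has $k_v$ states, then

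$$\dim\mathcal N(\mathcal G)=\sum_{S\in\mathcal S(\mathcal G)}\ \prod_{v\in S}(k_v-1).\tag{3}$$

Evans and Richardson [2014] give $\mathcal O(\mathcal G)$ a smooth polynomial parameterization. Its dimension is the same sum taken over the sets $H\cup A$ of the following kind. No element of $H$ is a proper ancestor of another, $H$ lies in one bidirected component $D$ of the subgraph on $\mathrm{An}(H)$, and $A\subseteq(D\cup\mathrm{Pa}(D))\setminus H$.

Call $\mathcal S$ *closed* if deleting, from any of its sets, a proper ancestor of another element gives a set in $\mathcal S$.

**Lemma 4.** *If $\mathcal S(\mathcal G)$ is closed, then $\mathcal N(\mathcal G)=\mathcal O(\mathcal G)$.*

*Proof.* With $H,A,D$ as above, $D$ witnesses $H\cup A\cup\mathrm{st}(D)$. The added vertices are proper ancestors of elements of $H$, so $H\cup A\in\mathcal S$. Thus $\dim\mathcal O\le\dim\mathcal N$. The polynomials $F_i$ vanish on a full-dimensional part of $\mathcal O$, and hence on all of it. □

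**Lemma 5.** *If $\mathcal S(\mathcal G)$ is not closed, there are a directed path $\Gamma$ from $b$ to $d\ne b$, a nonempty set $R$ disjoint from $\Gamma$, and a set $C$ with the following properties.*

*(i) $R\cup\{d\}\notin\mathcal S$, while $C$ witnesses $R\cup\{b,d\}$. Also $C\cap\Gamma=\{b\}$ and $b\in\mathrm{st}(C)$.*

*(ii) Let $C'$ be bidirected-connected, with $R\subseteq C'\cup\mathrm{Pa}(C')$ and $\mathrm{st}(C')\subseteq R\cup\Gamma$. Then $d\notin C'$, and $C'\cup\mathrm{Pa}(C')$ contains no interior vertex of $\Gamma$.*

*Proof.* Choose $S\notin\mathcal S$, a vertex $b$ with $S\cup\{b\}\in\mathcal S$, and a directed path $\Gamma$ from $b$ to some $d\in S$, with $\Gamma$ as short as possible over all choices. Then $R=S\setminus\{d\}$ is disjoint from $\Gamma$. Let $C$ witness $S\cup\{b\}$.

We first prove the conclusion of (ii) for sets $C'$ that also satisfy $b,d\in C'\cup\mathrm{Pa}(C')$. Let $J$ be the set of interior vertices of $\Gamma$ in $C'\cup\mathrm{Pa}(C')$. Then $C'$ witnesses $S\cup\{b\}\cup J$. If $J\ne\emptyset$, minimality lets us delete $b$ and then each element of $J$, which gives $S\in\mathcal S$. So $J=\emptyset$. If now $d\in C'$, then $\Gamma$ is a single edge and $b$ is not sterile in $C'$, so $C'$ witnesses $S$. Hence $d\notin C'$.

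This applies to $C$. Moreover $b\in\mathrm{st}(C)$, since $C$ does not witness $S$. This proves (i).

Let $y$ be the last vertex of $C$ in a topological order. It is sterile, and it comes after $d\in\mathrm{Pa}(C)$. So $y\in R$, and $y$ is last in $R\cup\Gamma$. For $C'$ as in (ii), $y\in\mathrm{Pa}(C')$ would give a later vertex in $\mathrm{st}(C')$. Hence $y\in C'$, and the special case applies to $C\cup C'$. □

Since $d$ has a child, Lemmas 4 and 5 show that **$\mathcal N=\mathcal O$ whenever $\mathcal G$ has no directed path with two edges.**

The next lemma is a version of the perturbations of Evans [2018].

**Lemma 6.** *Let $P=\prod_vP(v\mid\mathrm{Pa}(v))$, and let $C$ be bidirected-connected. For $v\in C$, let $s_v$ be a function of $v$ and $\mathrm{Pa}(v)$ with $\mathbb E[s_v\mid\mathrm{Pa}(v)]=0$ and $|s_v|\le1$. Then $P(1+t\prod_{v\in C}s_v)\in\mathcal M(\mathcal G)$ for $|t|<1$.*

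*Proof.* Absorb $t$ into one factor. Put independent fair signs on the edges of a bidirected spanning tree of $C$, and let $\xi_v$ be the product of the signs at $v$. Give each $v\in C$ the mechanism $P(v\mid\mathrm{Pa}(v))(1+\xi_vs_v)$. For $A\subseteq C$, the mean of $\prod_{v\in A}\xi_v$ is one if $A=\emptyset$ or $A=C$, and zero otherwise. Expanding the product of the mechanisms gives the claim. □

We call scalar multiples of such functions $\prod_{v\in C}s_v$ *product scores*.

## C PROOF OF THEOREM 2

**Step 1: The diagram.** The variables are signs $X,Y$ and $W_i,B_i,C_i$ for $i\le k$. The directed edges are $X\to Y$ and $W_i\to C_i$. Bidirected edges join

- every pair among $X,W_1,\dots,W_k$;
- every pair among $Y,B_1,C_1,\dots,B_k,C_k$;
- $W_i$ and $B_i$, for each $i$.

For $I\subseteq\{1,\dots,k\}$, let $\boldsymbol Z_I=\{B_i:i\in I\}\cup\{W_i,C_i:i\notin I\}$.

A back-door path first leaves the $W$'s by $W_i\leftrightarrow B_i$ or by $W_i\to C_i$. In the first case $W_i$ and $B_i$ are colliders, and one of them is not in $\mathrm{An}(\boldsymbol Z_I)$. In the second case, either the noncollider $W_i$ is in $\boldsymbol Z_I$ or the childless collider $C_i$ is not. So $\boldsymbol Z_I$ is a back-door set. Let $f_I$ be its estimand for $\psi=P(Y=+\mid do(X=+))$.

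**Step 2: The distributions.** Fix a small $\delta>0$. Put $\gamma=3\delta(1-2\delta)/(2-3\delta)$, with $\gamma_i=\gamma$ for $i\in I$ and $\gamma_i=-\gamma$ otherwise. We define $P_I$ by an SCM.

The value of $X$ is determined by a latent variable shared with the $W$'s, and $P(X=+)=\delta$. A fair sign $K_i$ is shared by $W_i$ and $B_i$, and $W_i=XK_i$. The $B$'s, the $C$'s and $Y$ share independent fair signs $U_i$ and, for each $i$, an independent choice of a row from this table.

| Probability | $B_i$ | $C_i$ | $y_i$ |
|---|---|---|---|
| $1/2$ | $U_iK_i$ | $U_iW_i$ | $\delta$ |
| $1/2-\delta$ | $U_i$ | $U_i$ | $\delta(1+U_i)$ |
| $\delta$ | $U_i$ | $-U_i$ | $(1+\gamma_iU_i)/2$ |

If $X=+$, then $Y=+$ with probability $k^{-1}\sum_iy_i$. If $X=-$, then $Y$ is fair.

The resulting law is positive. The $W_i$ are independent fair signs, jointly independent of the other observed variables. Given $X$, the pairs $(B_i,C_i)$ are independent and have fair margins. Their correlation is $1-2\delta$ when $X=+$, and $-2\delta$ when $X=-$.

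The set $I$ affects only the terms $(1\pm\gamma_iB_i)/2$ in the conditional probabilities of $Y$. Hence

$$\max_v|\log(P_I(v)/P_J(v))|=O(\delta)\qquad\text{for all }I,J.\tag{4}$$

**Step 3: The influence function of $f_I$ is a score at $P_I$.** Write $(T_i,T_i')=(B_i,C_i)$ for $i\in I$, and $(T_i,T_i')=(C_i,B_i)$ otherwise. From the table, $\psi=3\delta/2-\delta^2$ and

$$\alpha:=\mathbb E[y_iT_i\mid X=+]=\tfrac\delta2(1-2\delta+\gamma),\qquad\mathbb E[y_iT_i'\mid X=+]=\tfrac\delta2(1-2\delta-\gamma)=(1-3\delta)\alpha.$$

The propensity given $\boldsymbol Z_I$ is $\delta$, and the outcome regression is $\mu=\psi+(\alpha/k)\sum_iT_i$. So the influence function is

$$\varphi=\delta^{-1}1_{X=+}(1_{Y=+}-\mu)+\mu-\psi,\qquad\text{and}\quad\mathbb E[\varphi\mid X]=0.$$

Call a set with at most one member of each pair $\{B_i,C_i\}$ a *transversal*. Let $\chi$ be the product over a nonempty transversal. Then $\mathbb E[\chi\mid X]=0$, and $\mathbb E[\varphi\chi\mid X]$ does not depend on $X$:

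- It is $0$ if $\chi$ has two or more factors.
- It is $\alpha/k$ if $\chi=T_i$.
- If $\chi=T_i'$, it is $-2\delta\alpha/k$ at $X=-$. At $X=+$ it is $\frac\alpha k\big[\frac{(1-3\delta)-(1-2\delta)}{\delta}+1-2\delta\big]$, which is the same.

So under $P_I(1+h\varphi)$, for small $|h|$, $X$ is independent of every transversal, and the $W$'s remain independent noise.

These properties imply every m-separation of the diagram. Indeed, after the $W$'s are dropped, a nontrivial separation has $X$ on one side and some $B$'s and $C$'s on the other, because all other pairs are adjacent. It cannot involve $Y$, which is a collider between $X$ and each of these variables. It cannot involve both $B_i$ and $C_i$, because $W_i\in\mathrm{An}(C_i)$ and the collider path $X\leftrightarrow W_i\leftrightarrow B_i$ extends to each of the others. So it involves only $X$ and a transversal.

Thus $P_I(1+h\varphi)\in\mathcal O(\mathcal G)$, which equals $\mathcal N(\mathcal G)$ by Appendix B. Hence $\varphi$ is a score.

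**Step 4: Counting.** The event $\{X=-,B_i=+,C_i=-\}$ has probability tending to $1/4$, and $\alpha/\psi\to1/3$. The sum of $e_{f_I}(P_I)$ over this event therefore tends to $1/(12k)$ if $i\in I$, and to $-1/(12k)$ otherwise.

Suppose a cover has fewer than $2^k$ members. By (1), for each $\delta$ some member $g$ has $e_g(P_I)=e_{f_I}(P_I)$ and $e_g(P_J)=e_{f_J}(P_J)$ for two sets $I\ne J$. These vectors are at distance at least $1/(6k)-o(1)$. By Lemma 3 and (4), their distance is $O(\delta)$, uniformly over the finite cover. This is a contradiction. □

## D PROOF OF THEOREM 3

We show that a certain family of distributions implies (b), and then construct such a family in every diagram that is not DAG-equivalent. The division into nested constraints, collider paths and discriminating paths follows the one that Evans [2023] uses to study inequality constraints.

### D.1 Rare-event families

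A *rare-event family* consists of an event $L$, a $\pm1$-valued function $\chi$ and, for all small $\delta>0$, a distribution $P=P_\delta$ and functions $s,n$. We require that $P$ and $n$ be rational in $\delta$, that $\delta$ be a fixed conditional probability under $P$, and that as $\delta\to0$:

- **(R1)** $P(L)\to0$ and $\mathbb E[\chi\mid L]=0$.
- **(R2)** $s=\chi$ on $L$, $|s|\le2\delta$ off $L$, and $P^t:=P(1+ts)\in\mathcal N(\mathcal G)$ for $|t|\le1/2$.
- **(R3)** $n$ is normal at $P$, and $\nu:=\chi1_L/P(L)-n$ satisfies $\mathbb E[\nu^2]=o(1/P(L))$.

**Lemma 7.** *If a rare-event family exists, then the conclusion of Theorem 3(b) holds, with distributions of the form $P_\delta^t$.*

*Proof.* Let $f=P(\chi=+\mid L)\,P(\chi=-\mid L)$. At $P^t$,

$$f=\frac{1-t^2}{4},\qquad\varphi_f=-\frac t2\,\frac{(\chi-t)1_L}{P(L)}.$$

*The estimands.* The linear system $n=\sum_i\lambda_i\varphi_{F_i}$ has coefficients rational in $\delta$ and is solvable for all small $\delta$. So it has a solution rational in $\delta$. Since $\delta$ is a conditional probability, we can write $\lambda_i=A_i(P_\delta)/A_0(P_\delta)$ with fixed polynomials $A_i$. After multiplying them all by the probability of $L$, we have $0\ne A_0(P_\delta)\to0$.

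For a small constant $\kappa>0$, the polynomial $r=1+2\kappa\sum_{i\ge1}A_iF_i$ is a formula. To see this, homogenize it with powers of $\sum_vP(v)$, and note that the term $1$ then contributes at least one to every coefficient.

We have $r=1$ on $\mathcal N(\mathcal G)$. At $P_\delta$ we have $\varphi_r=2\tau n$, where $\tau=\kappa A_0(P_\delta)$. Put $f_j=fr^j$.

*Upper bound.* Fix $k$, and let $t=j\tau$ with $1\le j\le k$. Since $r$ is a polynomial, $\varphi_r=2\tau n+O(|\tau|)$ at $P^t$, uniformly over cells. Hence at $P^t$

$$\varphi_{f_j}=\frac t2\left[\frac{(t-t^2\chi)1_L}{P(L)}-(1-t^2)\nu\right]+O(|\tau|).$$

By (R1) and (R3), $\sigma^2(f_j;P^{j\tau})=o(\tau^2/P(L))$.

*Lower bound.* The score of the curve $P^t$ is $s_t=s/(1+ts)$. For any estimand $g$ of the query,

$$\sum_ve_g(P^t)(v)\,s_t(v)=\frac{d}{dt}\log f(P^t)=-\frac{2t}{1-t^2}.$$

In particular, every estimand has positive variance when $t\ne0$.

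Let $\ell_g(t)$ be the part of this sum over $L$. By Lemma 3 and (R2), the remaining part is Lipschitz in $t$ with constant $O(\delta)$. So for small $\delta$, the values $\ell_g(\tau),\dots,\ell_g(k\tau)$ are at least $|\tau|$ apart. At most one of them has absolute value below $|\tau|/2$.

Given $k-1$ estimands, there is therefore a $j\le k$ with $|\ell_g(j\tau)|\ge|\tau|/2$ for all of them. Since $\mathbb E_{P^t}[s_t^21_L]=P(L)/(1-t^2)$, Cauchy–Schwarz gives

$$\sigma^2(g;P^{j\tau})\ge\frac{\tau^2}{100\,P(L)}$$

for each of them. Comparing with the upper bound as $\delta\to0$ proves the lemma. □

**Conventions.** Split the states of each variable into two nonempty classes, labeled $\pm1$. In algebraic expressions, a vertex stands for its sign. We specify only the law of the signs, and each state is then drawn independently and uniformly from its class. Signs that are not mentioned are fair and independent of everything else.

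### D.2 When $\mathcal S(\mathcal G)$ is not closed

Take $\Gamma,R,C$ from Lemma 5. Let $P(b=-)=\delta$. Along $\Gamma$, let each sign be $+$ with probability $1/2$ after a $+$, and with probability $2\delta^2$ after a $-$. Put

$$L=\{b=-,d=+\},\qquad\chi=\prod_{v\in R}v,\qquad s=\chi\,1_{d=+}\frac{1_{b=-}-\delta}{1-\delta},\qquad n=\frac{\chi\,d}{\delta\,P(d\mid b)}.$$

Then $P(L)=O(\delta^3)$, and (R1) holds. The function $\nu$ vanishes on $L$ and is $O(1/\delta)$ elsewhere, which gives the bound in (R3).

For (R2), apply Lemma 6 to $C$. Use the centered factor $(1_{b=-}-\delta)/(1-\delta)$ at $b$, and the sign $v$ at every other $v\in C$. What remains of $s$ is $1_{d=+}$ times the signs in $(C\setminus\{b\})\triangle R$. All these vertices lie in $\mathrm{Pa}(C)$, so each remaining factor can be assigned to a child in $C$. Thus $P^t\in\mathcal M(\mathcal G)$.

It remains to show that $n$ is normal.

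*Product scores span all scores.* At $\delta=1/2$ the variables are independent and have fair signs. Let $C'$ witness $S$. Let $h_v$ be a centered function of $v$ for $v\in S$, and let $h_v=1$ otherwise. Then $\prod_vh_v$ is a product score, by the following assignment of factors.

- At a sterile $v\in C'$, use the centered factor $h_v$.
- At any other $v\in C'$, use the sign $v$, and assign $vh_v$ to a child in $C'$.
- For $v\in\mathrm{Pa}(C')\setminus C'$, assign $h_v$ to a child in $C'$.

So the product scores span a space of at least the dimension (3). They have a finite spanning set that is polynomial in $\delta$. Hence they span all scores for all but finitely many $\delta$.

*Orthogonality.* Suppose $\mathbb E[n\prod_{v\in C'}s_v]\ne0$. Vertices off $\Gamma$ are independent of all others. So $R\subseteq C'\cup\mathrm{Pa}(C')$ and $\mathrm{st}(C')\subseteq R\cup\Gamma$, since otherwise averaging over one vertex gives zero. By Lemma 5(ii), $d\notin C'$ and the product involves no interior vertex of $\Gamma$.

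The weight $1/P(d\mid b)$ turns the expectation into a multiple of one in which $d$ is fair and independent of $b$. That expectation is zero if $d\notin\mathrm{Pa}(C')$, or if $b\in\mathrm{st}(C')$. In the remaining case $C'$ witnesses $R\cup\{d\}$, contrary to Lemma 5(i).

So we have a rare-event family inside $\mathcal M(\mathcal G)$. By Lemma 4, this case includes every diagram with a Verma constraint.

### D.3 When $\mathcal S(\mathcal G)$ is closed: two obstructions

Now $\mathcal N(\mathcal G)=\mathcal O(\mathcal G)$. We use the following results of Richardson and Spirtes [2002]. There is a maximal ancestral graph $\mathcal H$ on $\boldsymbol V$ with the same m-separations as $\mathcal G$. In $\mathcal H$, $u\,{*\!\!\to}\,v$ implies $v\notin\mathrm{An}(u)$, and every nonadjacent pair has a separating set. Moreover, $Z$ m-separates $A$ from $B$ exactly when it separates them in the undirected graph on $\mathrm{An}(A\cup B\cup Z)$ that joins the endpoints of each collider path in that set.

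Write $\sim$ for adjacency in $\mathcal H$. We define two obstructions.

- A *bad triple* $(a;b,c)$ has $b\sim c$, $a\not\sim b$ and $a\not\sim c$. No separator of $a,b$ contains $c$, and no separator of $a,c$ contains $b$.
- A *bad path* is a path $a\,{*\!\!\to}\,b\leftrightarrow c\,{\leftarrow\!\!*}\,d$ with $a\not\sim c$ and $b\not\sim d$.

**Lemma 8.** *If $\mathcal H$ has neither obstruction, then $\mathcal G$ is DAG-equivalent.*

*Proof.* **Step 1.** Consider a path $u\,{*\!\!\to}\,q_m\leftrightarrow\dots\leftrightarrow q_1\leftrightarrow x$ with $m\ge2$, $u\not\sim x$, and $q_i\to x$ for all $i\ge2$. We claim that $u\,{*\!\!\to}\,q_1$.

If $u\not\sim q_1$, the path and its subpath to $q_1$ show that $(u;x,q_1)$ is a bad triple. If $q_1\to u$, the whole path lies in $\mathrm{An}(\{u,x\})$, so $u,x$ have no separator. This proves the claim. It follows that

$$\text{a path }u\,{*\!\!\to}\,w\leftrightarrow y\leftrightarrow x\text{ with }w\to x\text{ forces }u\,{*\!\!\to}\,x\text{ or }u\,{*\!\!\to}\,y,\tag{5}$$

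because $x\to u$ would make $w$ an ancestor of $u$.

**Step 2.** Work in the subgraph on a nonempty ancestral set $W$. Let $\mathrm{In}(v)=\{v\}\cup\{u:u\,{*\!\!\to}\,v\}$, and write $x\sqsubset y$ if $\mathrm{In}(x)\subsetneq\mathrm{In}(y)$.

Suppose $w\to x\sqsubset y$. Then $w\ne y$, since $x\notin\mathrm{In}(w)$. So $w\to y$ or $w\leftrightarrow y$. In the second case $x\to y$ is impossible, so $x\leftrightarrow y$. Then (5) gives $\mathrm{In}(w)\subseteq\mathrm{In}(y)$, and $x$ makes the inclusion strict. Thus $w\to y$ or $w\sqsubset y$.

A shortest cycle of $\to$ and $\sqsubset$ steps would therefore use only one kind of step, which is impossible. So some $v\in W$ has no child and no $y$ with $v\sqsubset y$.

**Step 3.** There is no path $u\,{*\!\!\to}\,q\leftrightarrow v$ with $u\not\sim v$. Otherwise fix $u$, and take $q$ last in a topological order. Let $w\,{*\!\!\to}\,v$ with $w\ne q$. Then $w\sim q$, since there is no bad path.

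If $q\to w$, then $w\leftrightarrow v$. Applying (5) to $u\,{*\!\!\to}\,q\leftrightarrow v\leftrightarrow w$ gives $u\,{*\!\!\to}\,w$, contrary to the choice of $q$. Hence $w\,{*\!\!\to}\,q$. As $u\in\mathrm{In}(q)\setminus\mathrm{In}(v)$, we get $v\sqsubset q$, a contradiction.

**Step 4.** No collider path in $W$ joins $v$ to a nonadjacent vertex $u$. A shortest such path would have the form in Step 1 with $x=v$. Indeed, $m\ge2$ by Step 3, and minimality forces $q_i\to v$ for $i\ge2$. Then $u\,{*\!\!\to}\,q_1\leftrightarrow v$, contrary to Step 3. So $\mathrm{In}(v)\setminus\{v\}$ separates $v$ from the rest of $W$.

Start with $W=\boldsymbol V$, give $v$ the parents $\mathrm{In}(v)\setminus\{v\}$, delete $v$, and repeat. This produces a DAG $\mathcal D$ with

$$\mathcal N(\mathcal H)\subseteq\mathcal O(\mathcal H)=\mathcal N(\mathcal G)\subseteq\mathcal N(\mathcal D).$$

A set $S$ with $v\in S\subseteq\mathrm{In}(v)$ is witnessed in $\mathcal H$ by $v$ and its bidirected neighbors in $S$. Thus $\mathcal S(\mathcal D)\subseteq\mathcal S(\mathcal H)$, and by (3) the models have equal dimension. By (F1), $\mathcal N(\mathcal G)=\mathcal N(\mathcal D)$. □

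### D.4 Each obstruction gives a rare-event family

In each case below we choose a law for $(a,d)$, an event $E$ determined by $(a,d)$, and a sign $\beta\in\{b,bd\}$. For a bad triple, $d$ is absent. The signs $a,d$ will be independent unless $a\sim d$. Set

$$P(b,c\mid a,d)=\frac{1+(1-2\delta)1_E\,\beta c}{4},\qquad L=E\cap\{\beta\ne c\},\qquad\chi=c,\qquad s=\frac{2\delta c}{1+(1-2\delta)1_E\,\beta c}.$$

Then $P(L\mid E)=\delta$, condition (R1) holds, and $s$ has the values required by (R2). Passing to $P^t$ adds $2\delta tc$ to the numerator of $P(b,c\mid a,d)$. So under $P^t$, each of $b$ and $c$ is separately independent of $(a,d)$.

**Membership in the model.** We need only check m-separations with a vertex of the obstruction on each side. Such a separation cannot involve both $b$ and $c$. For a bad path this follows from the collider criterion. For a bad triple it follows from the definition and weak union. The remaining statements hold by the independences just noted. Hence $P^t\in\mathcal O(\mathcal G)=\mathcal N(\mathcal G)$, which proves (R2).

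**Normal functions.** We have $\chi1_L/P(L)=(c-\beta)1_E/(2\delta P(E))$. So (R3) holds with $n=(n_c-n_\beta)/(2\delta)$, provided that $n_c,n_\beta$ are normal and

$$\mathbb E\big[(n_\omega-\omega1_E/P(E))^2\big]=o(\delta/P(E))\qquad\text{for }\omega=c,\beta.\tag{6}$$

We use the following standard fact. Suppose $Z$ separates $u,w$, and $g(u,Z)$, $h(w,Z)$ both have conditional mean zero given $Z$. Then $gh$ is normal. Indeed, along a curve in the model with parameter $\epsilon$, its mean is $\mathbb E_\epsilon[\mathbb E_\epsilon(g\mid Z)\,\mathbb E_\epsilon(h\mid Z)]=O(\epsilon^2)$.

Write $[F;F']=1_F/P(F)-1_{F'}/P(F')$. On a bad path, separators of $a,c$ avoid $b$, and separators of $b,d$ avoid $c$.

*Case 1: there is a bad triple.* Take $E=\{a=+\}$ with probability $\delta^2$, and $\beta=b$. Use $n_c=c[E;E^c]$ and $n_\beta=b[E;E^c]$. The left side of (6) is $O(1)$.

In the remaining cases there is a bad path and no bad triple.

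*Case 2: some separator of $a,c$ contains $d$, and some separator of $b,d$ contains $a$.* Let $a,d$ be independent, each equal to $+$ with probability $\delta^2$. Take $E=\{a=d=+\}$ and $\beta=b$. Use

$$n_c=c\,[E;\{a=-,d=+\}],\qquad n_\beta=b\,[E;\{a=+,d=-\}].$$

The left side of (6) is $O(\delta^{-2})$, while $\delta/P(E)=\delta^{-3}$.

Outside Case 2 we may assume, by symmetry, that every separator of $a,c$ avoids $d$.

*Case 3: some separator of $b,d$ contains $a$, or $a\not\sim d$.* Take $E=\{a=+\}$ with probability $\delta^2$, an independent fair $d$, and $\beta=bd$. Use $n_c=c[E;E^c]$ and $n_\beta=bd\,1_E/P(E)$. The left side of (6) is $O(1)$.

If some separator of $b,d$ contains $a$, then $n_\beta$ is normal directly. Otherwise $a\not\sim d$. Since $(d;a,b)$ is not a bad triple, some separator of $a,d$ contains $b$, and it must then avoid $c$. In the identity

$$bd\,1_E=b(1_E-\delta^2)\cdot d+\delta^2\,b\cdot d,$$

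the first term is normal by that separator, and the second by any separator of $b,d$.

*Case 4: every separator of $b,d$ avoids $a$, and $a\sim d$.* Give $E=\{a=d=+\}$ probability $\delta^2$, and give each of the two events with $a\ne d$ probability $\delta^4$. Take $\beta=b$, and use

$$n_c=c\,[\{a=+\};\{a=-\}],\qquad n_\beta=b\,[\{d=+\};\{d=-\}].$$

The left side of (6) is $O(1)$, while $\delta/P(E)=\delta^{-1}$.

These cases are exhaustive. By Section D.2 and Lemma 8, every diagram that is not DAG-equivalent has a rare-event family. Lemma 7 completes the proof. □
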